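# The Multiplicity of a Semistrong Minimum in Nonconvex Programming and Its Connection to the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Into how many local minima can one local solution of a nonlinear program break up when the data are perturbed? We assume that the binding constraints have independent gradients and that Bonnans' semistrong condition holds, so that this number is finite. We show that its largest value depends only on a reduced Hessian, whose order $k$ is the number of binding inequalities with zero multiplier. The value is given by a recursion over pseudo-solutions of quadratic problems. For every $k\ge4$, it can be at least $\varphi^k/k^2$, where $\varphi$ is the golden ratio. The base $\varphi$ is optimal for Hessians obtained from a positive semidefinite matrix by adding a sufficiently small concave term; in general, our upper bound is $\binom{k}{\lfloor k/2\rfloor}$. For $1<\gamma<\varphi$ and large $k$, a polynomial perturbation can create at least $\gamma^k$ local minima even though every tangent quadratic problem has only $O(k)$.

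**Key Words.** Nonlinear programming, perturbation, semistrong condition, pseudo-solutions, number of local minima, cyclic polytopes.

## 1. Introduction

We study the programs

$$\min f^\epsilon(x),\quad x\in R^n,\qquad g_i^\epsilon(x)=0\ \ (1\le i\le m),\qquad g_i^\epsilon(x)\le0\ \ (m<i\le p),\tag*{$(1)_\epsilon$}$$

near a local solution $x^0$ of $(1)_0$. As in Ref. 1, the data are continuous, they are $C^2$ in $x$, and their gradients are $C^1$ in $(x,\epsilon)$. Any such family, defined near $(x^0,0)$, is called a *perturbation* of $(1)_0$. We write $f=f^0$ and $g_i=g_i^0$, drop the constraints that are not binding at $x^0$, and assume that

$$\nabla g_1(x^0),\dots,\nabla g_p(x^0)\ \text{ are linearly independent.}\tag{2}$$

Let $\lambda^0$ be the Lagrange multiplier and $H$ the Hessian of the Lagrangian at $x^0$. Put

$$K=\{i>m:\lambda_i^0=0\},\qquad k=|K|.$$

For disjoint $D,G\subset K$, consider the cone

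$$C(D,G)=\{d:\ \nabla g_i(x^0)'d=0\ \ (i\notin D\cup G),\quad \nabla g_i(x^0)'d\le0\ \ (i\in G)\}.$$

Since $x^0$ is a local solution, the form $d'Hd$ is nonnegative on $C(\emptyset,K)$. If it is positive there (for $d\neq0$), then $(1)_\epsilon$ has local solutions near $x^0$ (Ref. 2). If it is positive on $C(K,\emptyset)$, there is exactly one (Ref. 3). Bonnans (Ref. 1) introduced the intermediate *semistrong condition*:

$$d'Hd\ \text{ is positive on each cone } C(D,G) \text{ on which it is nonnegative.}\tag{3}$$

Let $X_{\epsilon,\alpha}$ be the set of local solutions of $(1)_\epsilon$ at distance less than $\alpha$ from $x^0$.

**Theorem 1.1** (Ref. 1, Theorem 3.1). Under (2) and (3), if $\alpha$ is small and $\epsilon$ is then small enough, $X_{\epsilon,\alpha}$ is finite and nonempty.

We ask how large this set can be. Its largest possible size, over all perturbations, is a natural *multiplicity* of $x^0$. The later theory (see, e.g., Refs. 4 and 5) deals mainly with uniqueness, stability, and expansions of solutions, and we know of no study of this number.

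By (3), $H$ is positive definite on the subspace $C(\emptyset,\emptyset)$. We can therefore define a symmetric matrix $Q$ of order $k$, the *reduced Hessian*, by

$$z'Qz=\min\{d'Hd:\ d\in C(K,\emptyset),\ \ -\nabla g_i(x^0)'d=z_i\ \ (i\in K)\}.\tag{4}$$

If the slacks are taken as variables and the other variables are minimized out, the tangent quadratic problem of Ref. 1 becomes

$$\min\ c'z+\tfrac12z'Qz,\qquad z\ge0.\tag*{$(\mathrm{QP}_c)$}$$

Only $c$ depends on the perturbation. The next two definitions apply to any symmetric matrix $Q$.

**Definition 1.1.** An index set $S$ is *definite* if $Q_{SS}$ is positive definite; the empty set is definite. A vector $d$ is a *pseudo-solution* of $(\mathrm{QP}_c)$ if its support is definite and

$$d\ge0,\qquad \mu=Qd+c\ge0,\qquad d'\mu=0.$$

We denote the set of pseudo-solutions by $\Pi(Q,c)$.

Under (3), this agrees with Definition 2.1 of Ref. 1; in the notation used there, take $I_1=J(d)$ and $I_2=\emptyset$. A pseudo-solution is determined by its support $S$, since $d_S=-Q_{SS}^{-1}c_S$. We attach to it the set $B=\{i:d_i=\mu_i=0\}$ and the Schur complement

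$$Q^d=Q_{BB}-Q_{BS}Q_{SS}^{-1}Q_{SB}.$$

If $c\ne0$, then $Q^d$ has smaller order than $Q$.

**Definition 1.2.** Put $\nu(Q)=1$ if $Q$ has order $0$, and otherwise

$$\nu(Q)=\max_{c\ne0}\ \sum_{d\in\Pi(Q,c)}\nu(Q^d).\tag{5}$$

We prove that, under (2) and (3), the multiplicity of $x^0$ is exactly $\nu(Q)$. We then estimate how large it can be.

The closest earlier work counts the strict local minima of a quadratic form on the unit simplex of $R^k$. That problem can be put in the form $(\mathrm{QP}_c)$, and it was studied by Broom, Cannings, and Vickers (Ref. 6). Sperner's theorem gives the upper bound $\binom{k}{\lfloor k/2\rfloor}$. The best published lower bound on the growth rate known to us is $15120^{1/24}\approx1.4933$, due to Bomze, Schachinger, and Ullrich (Ref. 7).

For the multiplicity, we reach the rate $\varphi=(1+\sqrt5)/2\approx1.618$. This does not improve the bound for quadratic problems themselves. The gain comes from the phenomenon observed in Example 4.1 of Ref. 1: a pseudo-solution can carry a branch of local minima without being a local solution of the tangent problem. We show that such branches can be exponentially more numerous than the local solutions of any tangent problem.

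Section 2 reduces the question to the nonnegative orthant. Section 3 proves the formula for the multiplicity. Section 4 contains the lower bound $\varphi^k/k^2$, the comparison with tangent problems, and the upper bound $\varphi^k$ for nearly convex Hessians. Two small examples follow in Section 5.

## 2. Reduction to the Nonnegative Orthant

We call a symmetric matrix $Q$ *semistrong* if $z'Qz>0$ for all nonzero $z\ge0$ and every positive semidefinite principal submatrix of $Q$ is positive definite. For such a matrix, every local solution of $(\mathrm{QP}_c)$ is a pseudo-solution, by the second-order necessary condition.

**Lemma 2.1.** Under (2) and (3), the reduced Hessian is semistrong. Conversely, if $Q$ is semistrong, then $0$ is a solution of $(\mathrm{QP}_0)$ that satisfies (2) and (3) and has reduced Hessian $Q$.

*Proof.* Each $d\in C(K,\emptyset)$ is the sum of the minimizer in (4), for the corresponding $z$, and a vector $\delta\in C(\emptyset,\emptyset)$. Moreover, $d'Hd=z'Qz+\delta'H\delta$. Thus (3) says that $z'Qz$ is positive on each cone $R^D\times R^G_+\times\{0\}$ on which it is nonnegative. The cases $(D,G)=(\emptyset,K)$ and $G=\emptyset$ give the first assertion.

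For the converse, only (3) needs proof. Suppose that the form is nonnegative on such a cone and vanishes at a point $z\neq0$ of it, with support $S$. Then $z$ is an unconstrained local minimum of the form on $R^S$. Hence $Q_{SS}$ is positive semidefinite and singular, which is excluded. □

**Lemma 2.2.** Assume (2) and (3), and fix a perturbation. There are functions $F^\epsilon$, defined near $0\in R^K$, with the following properties.

(i) $\nabla F^\epsilon(z)$ and $\nabla^2F^\epsilon(z)$ are continuous in $(z,\epsilon)$, with $\nabla F^0(0)=0$ and $\nabla^2F^0(0)=Q$.

(ii) For small $\epsilon$, the local solutions of $(1)_\epsilon$ near $x^0$ correspond one-to-one, through $z=-g_K^\epsilon(x)$, to the local minima of $F^\epsilon$ on $R_+^K$ near $0$. Strict minima correspond to strict minima.

(iii) If $g^\epsilon=g$ and $f^\epsilon(x)=f(x)+\pi^\epsilon(-g_K(x))$, with $\pi^0=0$, then $F^\epsilon=F^0+\pi^\epsilon$.

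*Proof.* By (2), we can complete $z=-g^\epsilon_K(x)$ and $u=(-g_i^\epsilon(x))_{i\notin K}$ to local coordinates $(z,u,y)$, with $y$ linear in $x-x^0$. The objective becomes a function $\tilde f^\epsilon(z,u,y)$ whose derivatives up to order two in $(z,u,y)$ are continuous in all the variables.

At $\epsilon=0$, this function is the Lagrangian plus $\sum_{i\notin K}\lambda_i^0u_i$. The Lagrangian is stationary at $x^0$. Hence, at the origin, the derivatives in $z$ and $y$ vanish, the derivative in $u_i$ is $\lambda_i^0$, and the Hessian is $H$ written in the linearized coordinates.

For an inequality constraint $i\notin K$, the function $\tilde f^\epsilon$ is thus strictly increasing in $u_i$ near the origin. So we may set $u=0$ without changing the local solutions. Next, $\tilde f^\epsilon(z,0,\cdot)$ is locally strongly convex. By the implicit function theorem, it has a minimizer $y^\epsilon(z)$ that is continuous in $(z,\epsilon)$ and $C^1$ in $z$. Put

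$$F^\epsilon(z)=\tilde f^\epsilon(z,0,y^\epsilon(z)).$$

Its gradient is $\nabla_z\tilde f^\epsilon$, and its Hessian is the Schur complement of the $y$-block in the $(z,y)$-Hessian of $\tilde f^\epsilon$. This gives (i), and (ii) and (iii) follow from the construction. □

For a quadratic objective, one polynomial perturbation turns all the pseudo-solutions into branches of minima at once.

**Proposition 2.1.** Given $Q$ and $c$, there is a polynomial $f^\epsilon(z)$ in $(z,\epsilon)$, with $f^0(z)=\frac12z'Qz$, that has the following property. For small $\epsilon>0$, every point $\epsilon d$ with $d\in\Pi(Q,c)$ is a strict local minimum of $f^\epsilon$ on the orthant.

*Proof.* By Hermite interpolation, there is a polynomial $\psi$ whose gradient at each $d\in\Pi(Q,c)$ has entries $0$ on the support of $d$ and $1$ elsewhere. Take an integer $M>\max(2,\deg\psi)$ and put

$$f^\epsilon(z)=\tfrac12z'Qz+\epsilon c'z+\epsilon^M\psi(z/\epsilon).$$

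The gradient at $\epsilon d$ is $\epsilon\mu+\epsilon^{M-1}\nabla\psi(d)$. It vanishes on the support of $d$ and is positive elsewhere. The Hessian at $\epsilon d$ tends to $Q$, and the support is definite. □

## 3. The Exact Value of the Multiplicity

Several branches may be tangent to the same pseudo-solution. We separate them by repeated rescaling.

**Definition 3.1.** A *cluster of size $N$* for $Q$ consists of $N$ sequences of pairs of nonnegative vectors $(z_t^j,w_t^j)$, $1\le j\le N$, tending to $0$ as $t\to\infty$, such that:

(a) $(z_t^j)'w_t^j=0$, and the support of $z_t^j$ is a definite set $S_j$ independent of $t$;

(b) for $j\ne l$, we have $z_t^j\ne z_t^l$ and

$$w_t^j-w_t^l=Q(z_t^j-z_t^l)+o(\|z_t^j-z_t^l\|).\tag{6}$$

**Lemma 3.1.** For any symmetric $Q$, a cluster has size at most $\nu(Q)$.

*Proof.* We use induction on the order, the case of order $0$ being clear. Taking $c>0$ and $d=0$ in (5) shows that $\nu(Q)\ge1$. So let $N\ge2$, and put

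$$\rho_t=\max_j\,(\|z_t^j\|+\|w_t^j\|)>0.$$

Along a subsequence, $(z_t^j,w_t^j)/\rho_t\to(d^j,\mu^j)$, and these limits are not all zero. By (6), the vector $c=\mu^j-Qd^j$ does not depend on $j$. The support of $d^j$ lies in $S_j$, so $d^j\in\Pi(Q,c)$. Since $\Pi(Q,0)=\{0\}$, we have $c\ne0$.

Fix $d\in\Pi(Q,c)$. Let $S$ and $A$ be the supports of $d$ and $\mu$, and let $B$ be the remaining indices. If $d^j=d$ and $t$ is large, then $w_t^j$ vanishes on $S$ and $z_t^j$ vanishes on $A$. For two such indices $j\ne l$, put $v=z_t^j-z_t^l$. The rows $S$ of (6) give

$$Q_{SS}v_S+Q_{SB}v_B=o(\|v\|).$$

Hence $\|v\|=O(\|v_B\|)$, and in particular $v_B\ne0$. The rows $B$ then give

$$(w_t^j-w_t^l)_B=Q^dv_B+o(\|v_B\|).$$

The support $S_j\setminus S$ of $(z_t^j)_B$ is definite for $Q^d$, because the corresponding submatrix is a Schur complement in $Q_{S_jS_j}$. Thus the $B$-components of the sequences with $d^j=d$ form a cluster for $Q^d$. By induction, there are at most $\nu(Q^d)$ of them. Summing over $d$ proves the lemma. □

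We write $\operatorname{ord}$ for the order of vanishing at $\epsilon=0$ of a vector polynomial, with $\operatorname{ord}0=\infty$.

**Lemma 3.2.** For any symmetric $Q$, there are $N=\nu(Q)$ pairs of vector polynomials $(z^j(\epsilon),w^j(\epsilon))$, vanishing at $0$, with the following properties.

(i) For small $\epsilon>0$, the vectors $z^j$ and $w^j$ are nonnegative, their supports are complementary sets, and the support $S_j$ of $z^j$ is definite.

(ii) For $j\ne l$,

$$\operatorname{ord}\,[\,w^j-w^l-Q(z^j-z^l)\,]>\operatorname{ord}\,(z^j-z^l).\tag{7}$$

In particular, $z^j\ne z^l$.

*Proof.* For order $0$, take one pair of empty vectors. Otherwise, choose $c$ attaining the maximum in (5). For $d\in\Pi(Q,c)$, write vectors in blocks $(S,B,A)$ as above, and put

$$L\zeta=(-Q_{SS}^{-1}Q_{SB}\zeta,\ \zeta,\ 0).$$

For each of the $\nu(Q^d)$ pairs $(\zeta,\omega)$ given by induction for $Q^d$, define

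$$z=\epsilon(d+L\zeta),\qquad w=Qz+\epsilon c+\epsilon\,(0,\ \omega-Q^d\zeta,\ 0).$$

Since $(QL\zeta)_S=0$ and $(QL\zeta)_B=Q^d\zeta$, we get

$$z=\epsilon\,(d_S+O(\epsilon),\ \zeta,\ 0),\qquad w=\epsilon\,(0,\ \omega,\ \mu_A+O(\epsilon)).$$

Together with the Schur complement criterion for positive definiteness, this proves (i).

If two pairs come from different pseudo-solutions, the right side of (7) is $1$. The left side is at least $2$, because $w-Qz=\epsilon c+O(\epsilon^2)$. If they come from the same $d$, both sides exceed the corresponding orders for $Q^d$ by one. □

**Theorem 3.1.** Let $x^0$ be a local solution of $(1)_0$ satisfying (2) and (3), with reduced Hessian $Q$.

(i) For every perturbation, there are $\alpha,\epsilon_0>0$ such that $|X_{\epsilon,\alpha}|\le\nu(Q)$ for $|\epsilon|<\epsilon_0$.

(ii) There is a perturbation of the objective alone for which, for all small $\epsilon>0$, problem $(1)_\epsilon$ has $\nu(Q)$ distinct strict local solutions that tend to $x^0$ as $\epsilon\to0$.

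*Proof.* (i) Suppose not. By Lemma 2.2, there are $\epsilon_t\to0$ and $\nu(Q)+1$ distinct local minima $z_t^j\to0$ of $F^{\epsilon_t}$ on the orthant. We may assume that their supports $S_j$ do not depend on $t$. Passing to the limit in the second-order necessary condition shows that $Q_{S_jS_j}$ is positive semidefinite. By Lemma 2.1, $S_j$ is definite.

Put $w_t^j=\nabla F^{\epsilon_t}(z_t^j)$. The first-order conditions give $w_t^j\ge0$ and complementarity, and Lemma 2.2(i) gives (6). We obtain a cluster of size $\nu(Q)+1$, contrary to Lemma 3.1.

(ii) Take the pairs of Lemma 3.2, and put

$$e^j(\epsilon)=w^j(\epsilon)-\nabla F^0(z^j(\epsilon)).$$

These functions are $C^1$ and vanish at $0$. By (7) and Lemma 2.2(i),

$$e^j-e^l=o(\|z^j-z^l\|),\qquad\epsilon\downarrow0.\tag{8}$$

We interpolate them by a gradient, using cutoffs in the manner of Whitney (Ref. 8). Specifically, we construct functions $\beta_j(z,\epsilon)$ that have the regularity required of a perturbation, vanish for $\epsilon\le0$, and satisfy, for small $\epsilon>0$,

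$$\nabla\beta_j(z^l(\epsilon),\epsilon)=e^l(\epsilon)-e^1(\epsilon),\qquad l\le j.\tag{9}$$

Take $\beta_1=0$, and suppose that $\beta_{j-1}$ is known. Let

$$r=\max_{l<j}\operatorname{ord}(z^j-z^l)\ge1,$$

the maximum being attained at $l_0$. Choose $\rho=\kappa\epsilon^r$, with $\kappa>0$ so small that $\|z^j-z^l\|\ge2\rho$ for all $l<j$ and small $\epsilon>0$. The error to be corrected is the $C^1$ function

$$\delta(\epsilon)=e^j-e^1-\nabla\beta_{j-1}(z^j,\epsilon).$$

For small $\epsilon>0$, it equals

$$e^j-e^{l_0}-[\nabla\beta_{j-1}(z^j,\epsilon)-\nabla\beta_{j-1}(z^{l_0},\epsilon)].$$

The Hessian of $\beta_{j-1}$ is continuous and vanishes at $\epsilon=0$. With (8), this gives $\delta=o(\rho)$. Since $r\ge1$, it follows that $\dot\delta(0)=0$, and so $\dot\delta(\epsilon)\to0$.

Let $\Xi:R^K\to R^K$ be smooth, equal to the identity near $0$, and zero outside the unit ball. For $\epsilon>0$, put

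$$b(z,\epsilon)=\rho\,\delta'\,\Xi(\xi),\qquad \xi=(z-z^j(\epsilon))/\rho.$$

Then $\nabla b=D\Xi(\xi)'\delta$, which equals $\delta$ at $z^j$ and $0$ at $z^l$ for $l<j$. Where $\|\xi\|\le1$, we have $\partial_\epsilon\xi=O(1/\rho)$. Therefore, uniformly in $z$,

$$\nabla^2b=O(\|\delta\|/\rho),\qquad \partial_\epsilon\nabla b=O(\|\dot\delta\|+\|\delta\|/\rho).$$

Both tend to $0$, as do $b$ and $\nabla b$. Hence the extension of $b$ by zero to $\epsilon\le0$ has the required regularity, and $\beta_j=\beta_{j-1}+b$ satisfies (9).

Finally, let $\pi^\epsilon(z)=e^1(\epsilon)'z+\beta_N(z,\epsilon)$. At $z^j(\epsilon)$, the gradient of $F^0+\pi^\epsilon$ is $w^j(\epsilon)$, and its Hessian tends to $Q$. By Lemma 3.2(i), each $z^j(\epsilon)$ is a strict local minimum on the orthant. The perturbation $f^\epsilon(x)=f(x)+\pi^\epsilon(-g_K(x))$ now has the stated property, by Lemma 2.2. □

**Corollary 3.1.** For any symmetric $Q$, there are definite sets $S_1,\dots,S_N$, $N=\nu(Q)$, such that for all $j\ne l$ some unit vector $v$ satisfies

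$$v_i\le0\ \ (i\notin S_j),\qquad v_i\ge0\ \ (i\notin S_l),\qquad v'Qv\le0.\tag{10}$$

In particular, $\nu(Q)\le\binom{k}{\lfloor k/2\rfloor}$.

*Proof.* In Lemma 3.2, complementarity gives $(z^j-z^l)'(w^j-w^l)\le0$. By (7), the limit $v$ of $(z^j-z^l)/\|z^j-z^l\|$ as $\epsilon\downarrow0$ satisfies (10). This vector is supported in $S_j\cup S_l$, which is therefore not definite. So neither set contains the other, and Sperner's theorem applies, as in the quadratic case. □

**Remark 3.1.** The perturbation in Theorem 3.1(ii) has the regularity required in Ref. 1. We do not claim that it can be taken $C^\infty$. The lower bounds of the next section, however, are obtained with polynomial perturbations.

## 4. Cyclic Polytopes and the Golden Ratio

The idea is to minimize the concave function $-(h'z)^2$ over a polytope with many vertices on the hyperplane $h'z=0$. These vertices are maximizers of the function, but they are also pseudo-solutions.

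A *circuit* of a subspace $V\subset R^k$ is a nonzero vector of $V$ whose support is minimal under inclusion.

**Lemma 4.1.** Let $P$ be positive semidefinite, with kernel $V\ne\{0\}$ and $V\cap R^k_+=\{0\}$. Let $h$ satisfy $h'v\ne0$ for every circuit $v$ of $V$. Then, for all small $\eta>0$, the matrix

$$Q=P-\eta hh'$$

is semistrong and has exactly one negative eigenvalue. Moreover, for any $a\ge0$, every vertex $d$ of the polytope $(a+V)\cap R^k_+$ with $h'd=0$ belongs to $\Pi(Q,-Pa)$.

*Proof.* We have $z'Pz>0$ for all nonzero $z\ge0$, and $P_{SS}$ is positive definite whenever $V\cap R^S=\{0\}$. Both properties pass to $Q$ for small $\eta$. Every other set $S$ contains the support of a circuit $v$, and

$$v'Qv=-\eta(h'v)^2<0.\tag{11}$$

Thus $Q$ is semistrong. It has a negative eigenvalue by (11), and only one because $hh'$ has rank one.

The support $S$ of a vertex $d$ satisfies $V\cap R^S=\{0\}$, so it is definite. If $h'd=0$, then $Qd-Pa=P(d-a)=0$. □

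The next lemma uses the duals of Gale's trigonometric cyclic polytopes (Ref. 9).

**Lemma 4.2.** For every $k\ge4$, one can choose $P,h,a$ as in Lemma 4.1 so that at least $\varphi^k/k^2$ vertices of the polytope satisfy $h'd=0$.

*Proof.* The number of subsets $I$ of $\mathbb Z/k\mathbb Z$ with no two consecutive elements is the Lucas number $L_k=\varphi^k+(-\varphi)^{-k}$. Discard the empty set and the sets of size $k/2$, of which there are at most two. Classify the others by their size $s$ and by their sum $\sigma$ modulo $k$. There are fewer than $k^2/2$ classes, and $2(L_k-3)\ge\varphi^k$ for $k\ge4$. Hence some class $\mathcal I$ has at least $\varphi^k/k^2$ members. Fix its parameters $s$ and $\sigma$, and note that $2\le2s<k$.

Put $\theta_i=2\pi i/k$. Let $E$ be the space of real trigonometric polynomials of degree at most $s$. A nonzero member of $E$ has at most $2s$ zeros on the circle. Evaluation at the nodes $\theta_i$ therefore identifies $E$ with a subspace of $R^k$ of dimension $2s+1$.

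For $I\in\mathcal I$, let

$$T_I(\theta)=\prod_{i\in I}\big[\cos(\pi/k)-\cos(\theta-\theta_i-\pi/k)\big].$$

The factor indexed by $i$ vanishes at $\theta_i$ and $\theta_{i+1}$ and is positive at the other nodes. So $T_I$ is a nonnegative vector with exactly $2s$ zero entries. Since $2s<k$, these zeros split into consecutive pairs in only one way, and thus they determine $I$.

The term of degree $s$ in $T_I$ is

$$2(-1/2)^s\cos(s\theta-\vartheta),\qquad\vartheta=(2\sigma+s)\pi/k,$$

which is the same for all $I\in\mathcal I$. Write the term of degree $s$ of any $T\in E$ as a combination of $\cos(s\theta-\vartheta)$ and $\sin(s\theta-\vartheta)$. Choose $h\in R^k$ so that $h'T$ is the coefficient of the sine. Then $h'T_I=0$ for all $I\in\mathcal I$.

For a set $Z$ of $2s-1$ nodes, put

$$W_Z=\{T\in E:\ T=0\text{ on }Z,\ \ h'T=0\}.$$

If the cosine coefficient of $T\in W_Z$ also vanishes, then $T$ has degree at most $s-1$ and has $2s-1$ zeros, so $T=0$. Hence $\dim W_Z\le1$. Choose a vector $u>0$ that is orthogonal to none of the finitely many lines among the $W_Z$, and put

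$$V=\{T\in E:u'T=0\}.$$

Then $\dim V=2s$ and $V\cap R^k_+=\{0\}$. Let $P$ be the orthogonal projection onto $V^\perp$.

A circuit $v$ of $V$ has at least $2s-1$ zero entries. Otherwise the vectors of $V$ vanishing on its zeros would form a space of dimension at least two, and some nonzero one would have smaller support. If $h'v=0$, then $v$ spans some $W_Z$, contrary to $u'v=0$. So $h$ satisfies the hypothesis of Lemma 4.1.

Finally, let $a$ be the constant vector with $u'a=1$. The points $d_I=T_I/(u'T_I)$ are distinct and lie in $(a+V)\cap R_+^k$. A member of $E$ that vanishes at the $2s$ zeros of $T_I$ is a multiple of $T_I$, so it belongs to $V$ only if it is zero. Hence each $d_I$ is a vertex. □

**Theorem 4.1.** For every $k\ge4$, there is a semistrong matrix $Q$ of order $k$, with exactly one negative eigenvalue, such that

$$\nu(Q)\ge\varphi^k/k^2.$$

A polynomial perturbation of the objective of $(\mathrm{QP}_0)$ produces at least this many strict local minima, tending to $0$, for all small $\epsilon>0$.

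*Proof.* Lemmas 4.1 and 4.2 give the pseudo-solutions, and Proposition 2.1 turns them into local minima. The bound on $\nu(Q)$ follows from Lemma 2.1 and Theorem 3.1(i). □

We now show that the local solutions of the tangent problems can miss almost all of these minima, even if $c$ is chosen freely.

**Theorem 4.2.** Let $1<\gamma<\varphi$. There is a constant $C_\gamma$ such that, for all large $k$, some semistrong matrix $Q$ of order $k$, with exactly one negative eigenvalue, has both of the following properties.

(i) A polynomial perturbation of the objective of $(\mathrm{QP}_0)$ produces at least $\gamma^k$ strict local minima, tending to $0$, for all small $\epsilon>0$.

(ii) For every $c\in R^k$, problem $(\mathrm{QP}_c)$ has at most $C_\gamma k$ local solutions.

*Proof.* Fix $k_0\ge4$ with $\varphi^{k_0}/k_0^2>\gamma^{k_0}$, and take $P_0,h_0,a_0$ from Lemma 4.2 in order $k_0$. Write $k=rk_0+k_1$, with $0\le k_1<k_0$. Using $r$ copies and an identity block of order $k_1$, put

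$$P=\operatorname{diag}(P_0,\dots,P_0,\mathrm{Id}),\qquad h=(h_0,\dots,h_0,0),\qquad a=(a_0,\dots,a_0,0).$$

Every circuit of $V=\ker P$ lies in a single block, so Lemma 4.1 applies to $Q=P-\eta hh'$. The polytope is a product, and at least $(\varphi^{k_0}/k_0^2)^r$ of its vertices satisfy $h'd=0$. This exceeds $\gamma^k$ for large $k$. Proposition 2.1 gives (i).

To prove (ii), let $z$ be a local solution of $(\mathrm{QP}_c)$, and put $y=\eta h'z$ and $w=Qz+c$. The convex function

$$q_y(\zeta)=\tfrac12\zeta'P\zeta+(c-yh)'\zeta$$

has gradient $w$ at $z$. Hence $z$ minimizes $q_y$ on the orthant.

We claim that $z$ is the only minimizer. If $z+v$ is another, then $w'v+\frac12v'Pv=0$, with both terms nonnegative. Thus $v\in V$, and $v$ vanishes on the support of $w$. Consider the nonzero vectors of $V$ whose nonzero entries have the same signs as the corresponding entries of $v$, and choose one, $\bar v$, with minimal support. It is a circuit; otherwise, subtracting a suitable multiple of a circuit with smaller support would remove an entry without reversing any sign. The point $z+t\bar v$ is feasible for small $t>0$, and $w'\bar v=0$. By (11), the objective of $(\mathrm{QP}_c)$ decreases along this segment. This contradiction proves the claim.

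The minimization of $q_y$ splits into at most $r+1$ independent blocks. For a definite subset $S$ of a block, consider the values of $y$ for which that block has a minimizer with support exactly $S$. Since $P_{SS}$ is invertible, these values are described by affine inequalities in $y$, so they form an interval. There are at most $(r+1)2^{k_0}$ such intervals. Their endpoints divide the line into at most $4(r+1)2^{k_0}+1$ pieces, each a point or an open interval.

Let $z$ and $\tilde z$ be local solutions whose parameters $y$ and $\tilde y$ lie in the same piece. Then $q_{\tilde y}$ has a minimizer with the same support as $z$, and by the claim this minimizer is $\tilde z$. Pseudo-solutions with the same support coincide, so $z=\tilde z$. This proves (ii). □

In Theorem 4.1, the matrix is $P-\eta hh'$, with $\eta>0$ as small as we wish. In this regime the base $\varphi$ cannot be improved, whatever the rank of the concave term. The proof adapts the argument of McMullen and Seidel for the upper bound theorem (Refs. 10 and 11), with a random-subset count of the kind used for set-pair inequalities (Ref. 12).

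**Theorem 4.3.** Let $P$ and $P_1$ be positive semidefinite matrices of order $k$. Then, for all sufficiently small $\eta>0$,

$$\nu(P-\eta P_1)\le\varphi^k.$$

*Proof.* Suppose that $\nu(P-\eta P_1)\ge N\ge2$ along a sequence $\eta\downarrow0$. We show that $N\le\varphi^k$.

Take $N$ of the sets in Corollary 3.1. Along a subsequence, they do not depend on $\eta$, and the unit vectors in (10) converge. The limits satisfy the same sign conditions and lie in $V=\ker P$. Also, $P_{S_jS_j}$ is positive definite, so $V\cap R^{S_j}=\{0\}$.

Let $r=\dim V$. For each $j$, choose a set $A_j$ of $r$ indices outside $S_j$ whose coordinates form a basis of the dual of $V$. Choose a linear form $\ell$ on $V$ such that, in all the expansions

$$\ell(v)=\sum_{i\in A_j}\alpha_i^jv_i,$$

every coefficient is nonzero. Split $A_j$ into $A_j^+$ and $A_j^-$ according to the signs of the coefficients.

A set $Z$ of indices can satisfy $A_j^-\subset Z\subset A_j$ for at most one $j$. Indeed, suppose that it does so for $j$ and $l$, and let $v\in V$ be the corresponding limit vector. Then $v\le0$ on $A_j$ and $v\ge0$ on $A_l$, so $v=0$ on $Z$. The restrictions of $v$ to $A_j$ and to $A_l$ are both nonzero. The expansion over $A_j$ thus gives $\ell(v)<0$, while the expansion over $A_l$ gives $\ell(v)>0$.

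Now put each index in $Z$ independently with probability $\varphi^{-2}$. Since $1-\varphi^{-2}=\varphi^{-1}$, the disjointness just proved gives

$$\sum_{j=1}^N\varphi^{-2|A_j^-|}\,\varphi^{-(k-r)}\le1.$$

Replacing $\ell$ by $-\ell$ gives the same inequality with $A_j^+$. As $|A_j^-|+|A_j^+|=r$, we have

$$\tfrac12\big(\varphi^{-2|A_j^-|}+\varphi^{-2|A_j^+|}\big)\ge\varphi^{-r}.$$

Averaging the two inequalities yields $N\varphi^{-k}\le1$. □

**Remark 4.1.** We have not been able to decide whether $\nu(Q)\le\varphi^k$ for every semistrong $Q$. Without a restriction on $Q$, our results place the largest multiplicity between $\varphi^k/k^2$ and $\binom{k}{\lfloor k/2\rfloor}$, for $k\ge4$.

## 5. Examples

In both examples we use the following fact. Two distinct pseudo-solutions of one problem satisfy $(d-\tilde d)'Q(d-\tilde d)\le0$, so the union of their supports is not definite.

**Example 5.1.** Here the multiplicity is four, while no tangent problem has more than three local solutions. Let $0<\eta<1/2$ and

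$$z'Qz=(z_1+z_2)^2+(z_3+z_4)^2-\eta(z_1-z_2+z_3-z_4)^2.$$

This matrix is semistrong. Its definite sets are those containing neither $\{1,2\}$ nor $\{3,4\}$. A family of definite sets whose pairwise unions are not definite has at most four members, with equality only for $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. By Corollary 3.1, $\nu(Q)\le4$.

For $c=-(1,1,1,1)$, we have the pseudo-solutions

$$(1,0,0,1),\qquad(0,1,1,0),\qquad\frac{(1,0,1,0)}{1-2\eta},\qquad\frac{(0,1,0,1)}{1-2\eta}.$$

Hence $\nu(Q)=4$. Multiplied by $\epsilon>0$, these four points are strict local minima on the orthant of

$$\tfrac12z'Qz+\epsilon c'z+\epsilon(z_1z_2+z_3z_4).$$

Now let $c$ be arbitrary and $w=Qz+c$. The quantity $w_2+w_3-w_1-w_4$ does not depend on $z$. At a local solution with support $\{1,4\}$, we have $w_2>0$, since otherwise the objective would decrease along $(-1,1,0,0)$. So the quantity is positive. By symmetry, it is negative at a local solution with support $\{2,3\}$. These two supports cannot both occur, and $(\mathrm{QP}_c)$ has at most three local solutions.

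**Example 5.2.** The recursion (5) cannot be replaced by a count of pseudo-solutions. Let $0<\eta<1/3$, $h=(1,-1,1,-1,1,-1)$, and

$$z'Qz=(z_1+z_2)^2+(z_3+z_4)^2+(z_5+z_6)^2-\eta(h'z)^2.$$

This matrix is semistrong, and its definite sets are those with at most one index from each of the three blocks.

Take $c=-(1,1,1,1,0,0)$. There is a pseudo-solution $(1+t,0,1+t,0,t,0)$, with $t=2\eta/(1-3\eta)$, and a symmetric one with support $\{2,4,6\}$. Two more are $(1,0,0,1,0,0)$ and $(0,1,1,0,0,0)$, with $\mu=0$. For each of the last two, the form of $Q^d$ on the indices $5,6$ is

$$(z_5+z_6)^2-\frac{\eta}{1-2\eta}(z_5-z_6)^2.$$

A linear term equal to $-1$ on these indices, and large on the others, gives pseudo-solutions with supports $\{5\}$ and $\{6\}$. Thus $\nu(Q^d)\ge2$, and $\nu(Q)\ge6$.

On the other hand, $|\Pi(Q,c)|\le5$ for every $c$. To see this, give each pseudo-solution $z$ the level $y=\eta h'z$. Give its block $b$ the sign $+$, $-$, or $0$, according as its support contains $2b-1$, $2b$, or neither. Stationarity means that

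$$z_{2b-1}+z_{2b}=\max(0,\ y-c_{2b-1},\ -y-c_{2b}),$$

where the sign $+$ requires the second term to attain the maximum, and the sign $-$ requires the third to do so. Hence a sign $+$ persists at all higher levels, and a sign $-$ persists at all lower levels. Any two pseudo-solutions have opposite signs in some block. If they have the same level, their block sums and their values of $h'z$ agree, so their sign vectors are incomparable. There are three cases.

- If all the levels are distinct, each step up changes some $-$ into $+$. There are then at most four pseudo-solutions.
- If all three blocks take both signs at one level, that level carries at most three pseudo-solutions. There is at most one below it and at most one above it.
- If exactly two blocks take both signs at one level, that level carries two pseudo-solutions. The signs of these two blocks are fixed below and above it. The third block changes from $-$ to $+$ at most once, so there are at most three others.

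Thus some perturbation creates more local minima than any tangent quadratic problem has pseudo-solutions.

## References

1. BONNANS, J. F., *A Semistrong Sufficiency Condition for Optimality in Nonconvex Programming and Its Connection to the Perturbation Problem*, Journal of Optimization Theory and Applications, Vol. 60, pp. 7–18, 1989.
2. ROBINSON, S. M., *Generalized Equations and Their Solutions, Part 2: Applications to Nonlinear Programming*, Mathematical Programming Study, Vol. 19, pp. 200–221, 1982.
3. JITTORNTRUM, K., *Solution Point Differentiability without Strict Complementarity in Nonlinear Programming*, Mathematical Programming Study, Vol. 21, pp. 127–138, 1984.
4. POLIQUIN, R. A., and ROCKAFELLAR, R. T., *Tilt Stability of a Local Minimum*, SIAM Journal on Optimization, Vol. 8, pp. 287–299, 1998.
5. BONNANS, J. F., and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.
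6. BROOM, M., CANNINGS, C., and VICKERS, G. T., *On the Number of Local Maxima of a Constrained Quadratic Form*, Proceedings of the Royal Society of London, Series A, Vol. 443, pp. 573–584, 1993.
7. BOMZE, I. M., SCHACHINGER, W., and ULLRICH, R., *The Complexity of Simple Models: A Study of Worst and Typical Hard Cases for the Standard Quadratic Optimization Problem*, Mathematics of Operations Research, Vol. 43, pp. 651–674, 2018.
8. WHITNEY, H., *Analytic Extensions of Differentiable Functions Defined in Closed Sets*, Transactions of the American Mathematical Society, Vol. 36, pp. 63–89, 1934.
9. GALE, D., *Neighborly and Cyclic Polytopes*, Proceedings of Symposia in Pure Mathematics, Vol. 7, pp. 225–232, 1963.
10. McMULLEN, P., *The Maximum Numbers of Faces of a Convex Polytope*, Mathematika, Vol. 17, pp. 179–184, 1970.
11. SEIDEL, R., *The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version*, Computational Geometry, Vol. 5, pp. 115–116, 1995.
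12. TUZA, Z., *Inequalities for Two Set Systems with Prescribed Intersections*, Graphs and Combinatorics, Vol. 3, pp. 75–80, 1987.
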